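# Tracking Convex Losses from Consecutive Queries: Interval Regret and the Price of Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bandit Convex Optimisation, a learner can imitate two-point feedback by comparing the losses it observes in two consecutive rounds. Cano and Neu analysed this idea in one dimension. Consider an interval of $\Delta$ rounds in which the paired losses have total squared deviation $L$. Their regret bound, tuned for both quantities, is of order $\sqrt\Delta+\sqrt\Delta\,L^{1/4}$. We improve it to $\tilde O(\sqrt{d\Delta}+d^{3/2}\sqrt L)$, in every dimension $d$ and for all interval lengths at once. No tuning is needed if $L$ is counted from the start of the game. The two extreme cases improve the best interval regret bounds known to us, by a factor of $\sqrt d$ under two-point feedback and by a factor of $d$ under one-point feedback. In every fixed dimension, we also determine up to logarithms how much long-run regret a learner must accept in order to react quickly to changes.

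## I. Introduction

Bandit Convex Optimisation (BCO) models a learner who repeatedly selects a point of a convex set and is told only the value of an unknown, changing convex loss at that point. When the environment drifts, good performance over the whole game says little about any particular period. It is then natural to ask for small regret on every interval of rounds.

The answer depends sharply on the feedback. If each loss can be evaluated at several points, regret proportional to the square root of the length is attainable on all intervals simultaneously [10]. With one evaluation per round, such a guarantee fails already for multi-armed bandits [11]. Many applications lie between these cases: only one measurement can be taken at a time, but consecutive losses are similar. Motivated by wireless networks, Cano and Neu [1] measured this similarity by a *total deviation* and bounded the interval regret of a gradient method in terms of it.

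In this article we strengthen their theorem. Our bound is the sum of the two-point rate, evaluated at the length of the interval, and the best known one-point rate, evaluated at the total deviation. It follows from a family of guarantees that trade reaction time against the cost of deviation. We prove that this trade-off is optimal up to logarithms in every fixed dimension.

Section II reviews earlier work and presents the algorithm and its guarantees. Section III applies them to the coexistence problem of [1]. Section IV gives the lower bound, and Section V lists open questions. The main proofs are in the appendix.

## II. Bandit Convex Optimisation

Let $\mathcal K\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $T\ge2$ be even. The environment fixes convex losses $f_1,\dots,f_T:\mathcal K\to\mathbb R$ in advance. In round $t$:

- the learner selects $x_t\in\mathcal K$, possibly at random;
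- the learner suffers and observes $f_t(x_t)$.

The regret on an interval $[s,r]$ of length $\Delta=r-s+1$ is
$$R_{[s,r]}=\sum_{t=s}^r f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=s}^r f_t(x).$$
Rounds $2k-1$ and $2k$ form *pair* $k$. As in [1], the instantaneous and total deviations are
$$\alpha_k=\sup_{x\in\mathcal K}|f_{2k-1}(x)-f_{2k}(x)|,\qquad L_{[s,r]}=\sum_{k:\ \{2k-1,2k\}\subseteq[s,r]}\alpha_k^2 .$$
Changes from one pair to the next are not counted. In particular, zero deviation includes the fully adversarial two-point model of Agarwal et al. [3]. The notation $\tilde O$ hides powers of $\lambda=\ln(2dT)$.

For regret over the whole game, the $T^{3/4}$ rate of Flaxman et al. [2] was reduced to $\tilde O(\sqrt T)$ in one dimension [5], and later with polynomial dependence on $d$ [6]. The best current bound is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. [7]. With two-point feedback the optimal rate is $\sqrt{dT}$ [4]. These results do not control subintervals.

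Less is known about interval regret. Under one-point feedback, Zhao et al. [8] obtained a $T^{3/4}$ rate. Liu et al. [9] obtained $\tilde O(d^{5/2}\sqrt B)$ on all intervals of a prescribed maximal length $B$, using exponential weights on a discretisation. With several queries per round, Lu et al. [10] obtained $\tilde O(d\sqrt\Delta)$ on every interval.

For the intermediate regime, Theorem 1 of [1] treats $d=1$ and $G$-Lipschitz losses. With step size $\gamma$ and exploration radius $\delta<D/2$, it gives expected regret of order
$$\frac{D^2}{\gamma}+\gamma G^2\Delta+\frac{\gamma L_{[s,r]}}{\delta^2}+\delta G\Delta. \tag{1}$$
No tuning brings (1) below the order of $GD\sqrt\Delta+\sqrt{GD\Delta}\,L_{[s,r]}^{1/4}$. The residual-feedback method of [12] also compares consecutive rounds, and it too has a $T^{3/4}$ rate in the worst case. The obstacle is the last term of (1), which charges every round for exploration. The algorithm below instead pays for exploration out of the estimated losses of the points it explores.

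### A. Layered Exponential Weights with Sequential Probes

We use one assumption throughout.

**Assumption 1.** Every $f_t$ is convex and $G$-Lipschitz on $\mathcal K$, for a known $G$.

In the algorithm and the proofs we rescale so that $G=D=1$. Let $\Pi$ be the Euclidean projection onto $\mathcal K$, and write $\|v\|_A^2=v^\top Av$. Given an input $\eta\in[1/T,1]$, put
$$\rho=e^{-\lambda},\qquad \beta=6d\lambda,\qquad \tau=\frac1{32\beta\lambda},\qquad H=c_0\lambda^{5/2},$$
$$N=\lceil\log_2(6T^2)\rceil,\qquad \Lambda=NH,\qquad b=27\Lambda^2,\qquad M=\frac{6\Lambda}{\eta}.$$
The absolute constant $c_0\ge1$ is fixed in Lemma 2. Note that $1\le b\le M^2$.

Let $\mathcal Y\subset\mathcal K$ be a $1/T$-net with at most $(3T)^d$ points. The learning rates form the set
$$\mathcal R=\{2^{-i}/(64M):0\le i\le\lceil\log_2T\rceil\}.$$

**Layers.** Let $\pi$ be a distribution on $\mathcal Y$ with mean $m$, and let $\Sigma=\operatorname{Cov}(\pi)+\rho^2I$. We call $\pi$ *tame* if $\|y-m\|^2_{\Sigma^{-1}}\le\beta$ on its support. Lemma 1 finds, for any distribution, a set of mass at least $1/2$ on which the conditional distribution is tame. Repeating this splits almost all of the mass into a few tame layers.

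**Probes.** Given a tame $\pi$ and a point $\mu\in\mathcal K$, let $\Gamma=((\tau\Sigma)^{-1}+d^2I)^{-1}$. Draw independent $Z\sim\mathcal N(m,\tau\Sigma)$ and $U,U'\sim\mathcal N(0,\Gamma)$. Set $X=Z+U$ and $X'=Z+U'$. For $y$ in the support of $\pi$, define
$$\omega_y(x)=1+\langle x-m,\Sigma^{-1}(y-m)\rangle,$$
$$\xi(y)=\omega_y(X)\big(\langle\Gamma^{-1}U,y-X\rangle+d\big)-\langle\Sigma^{-1}(y-m),y-X\rangle .$$
The *probe* is the triple $(X^+,X^-,\psi)$, where $X^+=\Pi(X)$ and an independent fair coin chooses between
$$(X^-,\psi(y))=(\mu,\,2\omega_y(X))\qquad\text{and}\qquad(X^-,\psi(y))=(\Pi(X'),\,2\xi(y)).$$

**Clipping.** Let $\Psi(z)=z$ if $|z|\le M$, and $\Psi(z)=-3M$ otherwise. Thus an estimate that is too large to use is replaced by an optimistic one.

We call the resulting method **L**ayered **E**xponential weights with **S**equential **P**robes (LESP).

---

**Algorithm 1: LESP**

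**Input:** $\eta\in[1/T,1]$.

**Initialisation:** $\delta_1=1/T$, and $W_1(y,\kappa)=1$ for all $(y,\kappa)\in\mathcal Y\times\mathcal R$.

**For** $k=1,\dots,T/2$:

1. Form the distribution $p(y)\propto\sum_\kappa\kappa W_k(y,\kappa)$.
2. While the unassigned points have $p$-mass above $\eta\delta_k/3$, apply Lemma 1 to $p$ conditioned on them, and make the resulting set a new layer. Denote the layers by $S_1,\dots,S_J$, their masses by $w_j$, their conditional means by $m_j$, and the unassigned set by $S_0$.
3. Set
$$\mu=\frac{\sum_{j=1}^Jw_jm_j}{\sum_{j=1}^Jw_j},\qquad\theta_j=\max\{\delta_k,w_j\},\qquad q_j=\frac{w_j}{N\theta_j}.$$
4. Set $\hat\ell=-1$ on $S_0$ and $\hat\ell=0$ elsewhere. Select layer $j$ with probability $q_j$. With the remaining probability, play $\mu$ twice and go to step 6.
5. Draw a probe for $p(\cdot\mid S_j)$ and $\mu$. Play $x^\pm=\mu+\theta_j(X^\pm-\mu)$ in uniformly random order. Let $Y$ be the loss observed at $x^+$ minus the loss observed at $x^-$. For $y\in S_j$, set
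$$\hat\ell(y)=\Psi\Big(\frac{Y\psi(y)}{\theta_jq_j}\Big).$$
6. Compute
$$\hat r_k(y)=\langle p,\hat\ell\rangle-\hat\ell(y),\qquad Q_k=\frac1{9M^2}\sum_yp(y)\big(\hat\ell(y)^2-b\big)_+ .$$
7. Update
$$W_{k+1}(y,\kappa)=1+W_k(y,\kappa)\exp\big(\kappa\hat r_k(y)-16\kappa^2b-9\kappa MQ_k\big),$$
$$\delta_{k+1}=\min\big\{1,\ \delta_k(1+Q_k-\eta^2\delta_k/3)\big\}.$$

---

Several components have earlier sources. Randomising the order within a pair is from [1]. Shrinking samples towards the mean of exponential weights goes back to the kernels of [6]. Lemma 1 is a version of the outlier removal of Dunagan and Vempala [13]. The expected probe estimate is a quadratic that approximately minorises the loss on an ellipsoid, like the Gaussian surrogates of [14] and [7]. Optimistic estimates for actions of tiny weight appear in [15]. The weight update combines multiple learning rates [16] with weight sharing [17].

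The main new step is the choice of $\theta_j$ and $q_j$. A light layer is probed often but close to $\mu$, so its exploration cost stays proportional to its mass. The floor $\delta_k$ limits how much this shrinking amplifies the deviation, and it is learned from the observations.

### B. Analysis

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c$ such that, under Assumption 1, LESP with any $\eta\in[1/T,1]$ satisfies, on every interval $[s,r]\subseteq[1,T]$,*
$$\mathbb E[R_{[s,r]}]\le c\lambda^{9/2}\left(GD\sqrt{d\Delta}+\frac{GDd}{\eta}+\eta d\sqrt{\Delta L_{[s,r]}}+\frac{\eta d^2L_{[s,r]}}{GD}\right).$$

Appendix A contains the proof. To compare with (1), take $d=1$ and $\eta=\gamma G/D$. If this value is outside $[1/T,1]$, then (1) exceeds the trivial bound $GD\Delta$. Otherwise, Theorem 1 and the AM–GM inequality give
$$\tilde O\Big(\frac{D^2}\gamma+\gamma G^2\Delta+\frac{\gamma L_{[s,r]}}{D^2}\Big).$$
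Up to logarithms, the last term of (1) has disappeared and $\delta$ has been replaced by $D$ in the third. Moreover, $\eta$ need not be tuned to the length of the interval.

**Corollary 1.** *Given $\bar L\ge0$, let $\eta$ be $GD/\sqrt{d\bar L}$ clipped to $[1/T,1]$. On every interval with $L_{[s,r]}\le\bar L$,*
$$\mathbb E[R_{[s,r]}]=\tilde O\big(GD\sqrt{d\Delta}+d^{3/2}\sqrt{\bar L}\big).$$

If $\Delta<d$ or $\sqrt{d\bar L}>GDT$, this follows from $R_{[s,r]}\le GD\Delta$. Otherwise, substitute $\eta$ into Theorem 1 and use $d\le\sqrt{d\Delta}$.

For arbitrary losses with values in $[0,C]$, the choice $\bar L=C^2B$ gives $\tilde O(GD\sqrt{d\Delta}+Cd^{3/2}\sqrt B)$ on all intervals of length at most $B$. With $G,D,C$ treated as constants, this improves the $d^{5/2}\sqrt B$ of [9] by a factor of $d$.

#### 1) Unknown deviation

The algorithm can also choose $\eta$ itself. *Restarted LESP* works in epochs $i=0,1,\dots,i_{\max}$, where $i_{\max}=\lceil\log_2T\rceil$. Epoch $i<i_{\max}$ runs a fresh copy of LESP with $\eta=2^{-i}$ and the same $T$. It ends after the first pair at which the sum of $\delta_kQ_k$ over the epoch reaches $d$. Epoch $i_{\max}$ plays arbitrary points until the game ends.

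**Theorem 2.** *There is an absolute constant $c$ such that, under Assumption 1, restarted LESP satisfies, on every interval $[s,r]\subseteq[1,T]$,*
$$\mathbb E[R_{[s,r]}]\le c\lambda^5\Big(GD\sqrt{d\Delta}+d^{3/2}\sqrt{L_{[1,r]}}\Big).$$

The proof is in Appendix B. Here the deviation is counted from round 1. Section IV shows that no algorithm satisfies this bound with $L_{[s,r]}$ in place of $L_{[1,r]}$.

#### 2) Rare changes within pairs

**Corollary 2.** *Suppose that the losses lie in $[0,C]$ and that $f_{2k-1}\ne f_{2k}$ for at most $n_{\rm ch}$ pairs. On every interval, restarted LESP has expected regret $\tilde O(GD\sqrt{d\Delta}+Cd^{3/2}\sqrt{n_{\rm ch}})$.*

This follows from $L_{[1,T]}\le C^2n_{\rm ch}$. The case $n_{\rm ch}=0$ covers two-point feedback, where the bound improves the $dGD\sqrt\Delta$ of [10] by a factor of $\sqrt d$, up to logarithms.

#### 3) Small changes within pairs

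**Corollary 3.** *If $\alpha_k\le\sigma$ for all $k$, restarted LESP has expected regret $\tilde O(GD\sqrt{d\Delta}+\sigma d^{3/2}\sqrt r)$ on every interval $[s,r]$.*

This follows from $L_{[1,r]}\le\sigma^2r$. For $d=1$ and the whole game, the deviation now costs $\tilde O(\sigma\sqrt T)$, without knowledge of $\sigma$. In (1) it costs $\sqrt{GD\sigma}\,T^{3/4}$.

## III. Application to LTE/WiFi Coexistence

In the application of [1], an LTE station shares a channel with $n$ WiFi stations and controls a scalar $\tilde z$ that determines its silent period. The proportional-fair cost is convex, with derivative
$$(n+1)\frac{e^{\tilde z}}{T_{\rm on}+c_1+e^{\tilde z}}-n,$$
where $T_{\rm on}$ is the LTE transmission time and $c_1$ is the WiFi airtime lost to collisions. If $1\le n\le n_{\max}$, Assumption 1 holds with $G=n_{\max}$.

Suppose that the costs lie in $[0,C]$ and that the network changes $n_{\rm ch}$ times. Suppose also that each measurement has an additive error of size at most $\sigma$ that does not depend on the actions. Absorbing the errors into the losses leaves the regret unchanged and gives $L_{[1,T]}\le2C^2n_{\rm ch}+4\sigma^2T$. Theorem 2 then bounds the expected regret on every interval by
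$$\tilde O\big(n_{\max}D\sqrt\Delta+C\sqrt{n_{\rm ch}}+\sigma\sqrt T\big).$$
The station needs to know neither $n_{\rm ch}$ nor $\sigma$.

## IV. Performance Limits

In Theorem 1, $1/\eta$ acts as a reaction time, and the cost of deviation is inversely proportional to it. We now show that this relation is necessary. The argument adapts the hidden-interval idea of Daniely et al. [11] to convex losses with a prescribed deviation.

Let $G=D=1$. For $\sigma>0$, let $\mathcal F_\sigma$ be the set of loss sequences that satisfy Assumption 1 and have $\alpha_k\le\sigma$ for all $k$. For even $B\le T$, call an algorithm *$B$-responsive* if its expected regret is below $B/8$ on every interval of length $B$, for every sequence in $\mathcal F_\sigma$. Write $\bar\sigma=\sigma+\sigma^2$.

**Theorem 3.** *On every domain $\mathcal K$ of diameter 1, every $B$-responsive algorithm satisfies, for some sequence in $\mathcal F_\sigma$,*
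$$\mathbb E[R_{[1,T]}]\ge\frac1{5120}\min\Big\{T,\frac{\bar\sigma T}{B}\Big\}.$$

The proof is in Appendix C. Together with Theorem 1, it determines the trade-off.

**Corollary 4.** *Fix $d$. There is a constant $c_d$ such that the following holds whenever $c_d\lambda^9(1+\bar\sigma)\le B\le\sqrt{(1+\bar\sigma)T}$. Among $B$-responsive algorithms, the minimax value of $\mathbb E[R_{[1,T]}]$ over $\mathcal F_\sigma$ is*
$$\tilde\Theta\Big(\sqrt T+\frac{(\sigma+\sigma^2)T}{B}\Big).$$

For the upper bound, take $\eta=32cd\lambda^{9/2}/B$, with $c\ge1$ as in Theorem 1. On intervals of length $B$, the theorem gives
$$c\lambda^{9/2}\sqrt{dB}+B/32+32c^2d^3\lambda^9\bar\sigma.$$
For large $c_d$, this is below $B/8$ and $\eta\in[1/T,1]$. On $[1,T]$ the theorem gives $\tilde O(\sqrt T+B+\bar\sigma T/B)$, and the upper limit on $B$ implies $B\le\sqrt T+\bar\sigma T/B$.

The lower bound combines Theorem 3 with the usual $\Omega(\sqrt T)$ bound, obtained from a linear loss whose sign is drawn independently for each pair.

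## V. Final Remarks

Consecutive queries recover the two-point rate on every interval, at an additive cost of $\tilde O(d^{3/2}\sqrt L)$. In fixed dimension, the dependence of Theorem 1 on reaction time and deviation is optimal in the sense of Corollary 4.

Three questions remain. First, our lower bound does not identify the best powers of $d$ in the trade-off. Second, LESP runs in time polynomial in $T$ for fixed $d$, but exponential in $d$. Third, its logarithmic factors are large, whereas (1) has none. We have not tested the algorithm experimentally, and gradient descent may remain preferable at short horizons.

## Appendix A. The proof of Theorem 1

We take $G=D=1$ and write $\lesssim$ for inequality up to an absolute constant. For the analysis, a convex 1-Lipschitz function $g$ on $\mathcal K$ is extended to $\mathbb R^d$ by $x\mapsto\min_{z\in\mathcal K}\{g(z)+\|x-z\|\}$. The extension is convex and 1-Lipschitz.

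We analyse in turn the layers, a single probe, a single pair, and the updates.

### Layers

**Lemma 1.** *Every distribution $p$ on $\mathcal Y$ has a set $S$ such that $p(S)\ge1/2$ and $p(\cdot\mid S)$ is tame.*

*Proof.* Let $m_S$ be the mean of $p(\cdot\mid S)$, and put
$$A(S)=\rho^2I+\sum_{y\in S}p(y)(y-m_S)(y-m_S)^\top .$$
Start with $S$ equal to the support of $p$. While some $y\in S$ has $\|y-m_S\|^2_{A(S)^{-1}}>\beta$, delete it. The last point is never deleted, since it equals $m_S$.

Centring at the mean minimises the second-moment matrix, so
$$A(S\setminus\{y\})\preceq A(S)-p(y)(y-m_S)(y-m_S)^\top.$$
Each deletion therefore multiplies $\det A$ by at most $1-\beta p(y)\le e^{-\beta p(y)}$. Since $\rho^2I\preceq A\preceq(1+\rho^2)I$ throughout, the deleted mass is at most $d\ln(1+\rho^{-2})/\beta\le1/2$.

At termination, $\operatorname{Cov}(p(\cdot\mid S))+\rho^2I\succeq A(S)$, which gives tameness. ∎

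### A single probe

Write $[V]_n=(\mathbb E|V|^n)^{1/n}$.

**Lemma 2.** *The following holds if $c_0$ is a sufficiently large absolute constant. Let $\pi$ be tame with mean $m$, let $\mu\in\mathcal K$, and let $g$ be convex and 1-Lipschitz with $g(\mu)=0$. For the associated probe, define*
$$u(y)=(g(X^+)-g(X^-))\psi(y),\qquad \bar g=\mathbb E\,g(X^+).$$
*Then $\mathbb E[g(X^+)+g(X^-)]=\frac32\bar g$. Moreover, for every $y$ in the support of $\pi$:*

(a) $\mathbb E\,u(y)\le g(y)+H/T$;

(b) $\sum_{y'}\pi(y')\,\mathbb E\,u(y')\ge\bar g-H/T$ and $\bar g\ge g(m)-H/T$;

(c) $[(|u(y)|-H)_+]_2\le H/T$ and $[\psi(y)]_2\le dH$.

*Proof.* The first identity holds because $X$ and $X'$ have the same law and $g(\mu)=0$. Let $u^\circ(y)$ be defined like $u(y)$, but without the projections $\Pi$. We prove the claims for $u^\circ$ and then bound the difference.

*Step 1: moments.* We use Gaussian concentration in the following form: an $a$-Lipschitz function $\Phi$ of a standard Gaussian vector satisfies $[\Phi-\mathbb E\Phi]_n\lesssim a\sqrt n$ for $n\ge2$. All orders $n$ below are at most a fixed absolute multiple of $\lambda$. Products are bounded by Hölder's inequality.

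Since $\operatorname{Cov}(X)\preceq2\tau\Sigma$, the variable $\omega_y(X)-1$ is a centred Gaussian with variance at most $2\tau\beta=1/(16\lambda)$. Hence
$$\mathbb E\,\omega_y(X)=1,\qquad[\omega_y(X)]_n\lesssim1,\qquad\mathbb P(\omega_y(X)<0)\le\rho^8 .$$
Both $\|Z-m\|_{(\tau\Sigma)^{-1}}$ and $\|U\|_{\Gamma^{-1}}$ have $n$-norm $\lesssim\sqrt{d\lambda}$. We have $\Gamma\preceq\tau\Sigma\preceq2\tau I$ and $\tau d\lambda\le1$, so $\|y-Z\|$ and $\|y-X\|$ have $n$-norm $\lesssim1$. Writing $a_-=\max\{-a,0\}$, we obtain
$$\big[\omega_y(X)_-\|y-X\|\big]_4\le\mathbb P(\omega_y(X)<0)^{1/8}\,\big[\omega_y(X)\|y-X\|\big]_8\lesssim\rho. \tag{2}$$

Next,
$$\|y-Z\|_{\Gamma^{-1}}\le\sqrt{\beta/\tau}+\|Z-m\|_{(\tau\Sigma)^{-1}}+d\|y-Z\|,$$
and the right side has $n$-norm $\lesssim d\lambda^{3/2}$. Given $Z$, the variable $\langle\Gamma^{-1}U,y-Z\rangle$ is a centred Gaussian with standard deviation $\|y-Z\|_{\Gamma^{-1}}$. Its $n$-norm is therefore $\lesssim d\lambda^2$. The identity
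$$\xi(y)=\omega_y(X)\big(\langle\Gamma^{-1}U,y-Z\rangle-\|U\|^2_{\Gamma^{-1}}+d\big)-\|y-m\|^2_{\Sigma^{-1}}+\omega_y(X)-1$$
now gives $[\xi(y)]_n\lesssim d\lambda^2$, and thus $[\psi(y)]_n\lesssim d\lambda^2$.

Given $Z$, the difference $g(X)-g(X')$ is centred. Since $\Gamma\preceq d^{-2}I$, its $n$-norm is $\lesssim\sqrt\lambda/d$. Also $|g(X)|\le1+\|y-X\|$. Considering both outcomes of the coin, we get
$$[u^\circ(y)]_n\lesssim\lambda^{5/2}. \tag{3}$$

*Step 2: the mean is an average of tangent planes.* Let $F_y(x)=\omega_y(x)(y-x)$. Then
$$\xi(y)=\langle\Gamma^{-1}U,F_y(X)\rangle-\operatorname{div}F_y(X).$$
Gaussian integration by parts in $U$, which is valid because $g$ is Lipschitz and $F_y$ is polynomial, gives
$$\mathbb E[\xi(y)\mid Z,U']=0,\qquad\mathbb E[g(X)\xi(y)]=\mathbb E\langle\nabla g(X),F_y(X)\rangle .$$
Consequently,
$$\mathbb E\,u^\circ(y)=\mathbb E\Big[\omega_y(X)\big(g(X)+\langle\nabla g(X),y-X\rangle\big)\Big]. \tag{4}$$
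The gap $g(y)-g(X)-\langle\nabla g(X),y-X\rangle$ lies in $[0,2\|y-X\|]$. By (2) and $\mathbb E\,\omega_y(X)=1$,
$$\mathbb E\,u^\circ(y)\le g(y)+O(\rho). \tag{5}$$

For every $x$ we have $\sum_y\pi(y)\omega_y(x)=1$ and
$$F(x):=\sum_y\pi(y)F_y(x)=\big(\operatorname{Cov}(\pi)\Sigma^{-1}-I\big)(x-m)=-\rho^2\Sigma^{-1}(x-m).$$
Since $\Sigma\succeq\rho^2I$, we have $\|F(x)\|\le\rho\|x-m\|_{\Sigma^{-1}}$. Thus $[\|F(X)\|]_4\lesssim\rho\sqrt{\tau d}\le\rho$. Averaging (4) over $\pi$ yields
$$\sum_y\pi(y)\,\mathbb E\,u^\circ(y)=\mathbb E\,g(X)+O(\rho). \tag{6}$$

*Step 3: the projections are negligible.* For $x\notin\mathcal K$, let $e$ be the unit vector in the direction of $x-\Pi(x)$. Then $\langle e,x-y\rangle\ge\|x-\Pi(x)\|$ for all $y\in\mathcal K$. Since $\sum_y\pi(y)\omega_y(x)_+\ge1$,
$$\|F(x)\|\ge\sum_y\pi(y)\omega_y(x)\langle e,x-y\rangle\ge\|x-\Pi(x)\|-\sum_y\pi(y)\omega_y(x)_-\|x-y\|.$$
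By (2), $[\|X-\Pi(X)\|]_4\lesssim\rho$, and the same holds for $X'$. It follows that
$$|\bar g-\mathbb E\,g(X)|\lesssim\rho,\qquad[u(y)-u^\circ(y)]_2\lesssim\rho d\lambda^2\le\lambda^2/T. \tag{7}$$

*Step 4: conclusion.* For large $c_0$, claims (a) and (b) follow from (5)–(7) and Jensen's inequality $\mathbb E\,g(X)\ge g(m)$. The bound on $\psi$ follows from Step 1.

Finally, take $n=\lceil2\lambda\rceil$. By (3), we may choose $c_0$ so that $[u^\circ(y)]_n\le H/\exp(1)$. Then
$$\mathbb E(|u^\circ(y)|-H)_+^2\le H^{2-n}\,\mathbb E|u^\circ(y)|^n\le H^2\rho^2\le\frac{H^2}{4T^2}.$$
Together with (7) and the triangle inequality, this proves (c). ∎

### A single pair

We first check that the algorithm is well defined. Since $|\hat\ell|\le3M$, we have $Q_k\in[0,1]$. The update gives $\delta_{k+1}\ge\delta_k(1-\delta_k/3)$, so $1/\delta_{k+1}\le1/\delta_k+1/2$. Hence
$$\frac1{2T}\le\delta_k\le1.$$
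The threshold in step 2 therefore lies in $[1/(6T^2),1/3]$. Each layer takes at least half of the remaining mass, so $1\le J\le N$ and $w_j\ge\eta\delta_k/6$. It follows that
$$\frac HM=\frac\eta{6N}\le q_j\le\frac1N. \tag{8}$$
In particular $\sum_jq_j\le1$. All played points lie in $\mathcal K$ by convexity.

Let $\mathbb E_k$ denote expectation given the history before pair $k$. Define
$$\varphi_k=\frac{f_{2k-1}+f_{2k}}2,\qquad\tilde r_k(y)=\hat r_k(y)+9MQ_k+\frac{\eta\delta_k}3 .$$

**Lemma 3.** *For every pair $k$ and every $y\in\mathcal Y$,*
$$\tfrac12\,\mathbb E_k\big[f_{2k-1}(x_{2k-1})+f_{2k}(x_{2k})\big]-\varphi_k(y)\le\mathbb E_k\tilde r_k(y)+\frac{5H}T, \tag{9}$$
$$\mathbb E_kQ_k\le\frac{\eta^2}6\Big(\delta_k+\frac{d^2\alpha_k^2}{\delta_k}\Big). \tag{10}$$

*Proof.* We drop the index $k$. For each layer, define
$$g_j(x)=\frac{\varphi(\mu+\theta_j(x-\mu))-\varphi(\mu)}{\theta_j}.$$
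This function is convex and 1-Lipschitz, and it vanishes at $\mu$. Let $u$ and $\bar g_j$ be the quantities that Lemma 2 associates with $g_j$ and the probe of layer $j$.

If $\zeta$ is a subgradient of $\varphi$ at $\mu$, convexity gives
$$\langle\zeta,x-\mu\rangle\le g_j(x)\le\varphi(x)-\varphi(\mu).$$
Since $\sum_jw_j(m_j-\mu)=0$, Lemma 2(b) implies
$$A:=\sum_{j=1}^Jw_j\bar g_j\ge-H/T.$$

*Cost of the pair.* The order of play is uniform, and $q_j\theta_j=w_j/N$. Half the expected loss of the pair is therefore
$$\varphi(\mu)+\sum_jq_j\theta_j\cdot\frac34\bar g_j=\varphi(\mu)+\frac{3A}{4N}\le\varphi(\mu)+A+\frac HT. \tag{11}$$

*Bias of the estimates.* Suppose that layer $j$ is selected. Let $\varepsilon=1$ if $x^+$ is played first, and $\varepsilon=-1$ otherwise. With $h=f_{2k-1}-f_{2k}$,
$$\frac{Y\psi(y)}{\theta_j}=u(y)+\varepsilon v(y),\qquad v(y)=\frac{h(x^+)+h(x^-)}{2\theta_j}\,\psi(y).$$
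The sign $\varepsilon$ is independent of $u$ and $v$. By Lemma 2(c), $[v(y)]_2\le\alpha dH/\theta_j$.

Put $\Psi^+(z)=\Psi(z)+(\Psi(z)^2-b)_+/M$. Then $\Psi^+(z)\ge z$ for $|z|\le M$, and $\Psi^+(z)\ge5M$ otherwise. For all reals $a,a'$,
$$\frac{\Psi(a+a')+\Psi(a-a')}2\le\max\{a,-M\},\qquad\frac{\Psi^+(a+a')+\Psi^+(a-a')}2\ge\min\{a,M\}. \tag{12}$$
Indeed, if neither argument is clipped, the first average equals $a$ and the second is at least $a$. Otherwise, the first is at most $(M-3M)/2$ and the second is at least $(5M-M)/2$.

For $y\in S_j$, combining (8), (12) and Lemma 2 gives
$$\mathbb E\,\hat\ell(y)\le\mathbb E\max\{u(y),-H\}\le\varphi(y)-\varphi(\mu)+\frac{2H}T. \tag{13}$$
The final bound also holds on $S_0$, where $\hat\ell(y)=-1\le\varphi(y)-\varphi(\mu)$.

Next, observe that
$$\langle p,\hat\ell\rangle+9MQ=\sum_yp(y)\Big(\hat\ell(y)+\frac{(\hat\ell(y)^2-b)_+}M\Big).$$
The second inequality of (12), together with (8) and Lemma 2, gives
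$$\mathbb E\big[\langle p,\hat\ell\rangle+9MQ\big]\ge-p(S_0)+\sum_{j=1}^J\sum_{y\in S_j}p(y)\,\mathbb E\min\{u(y),H\}\ge A-\frac{\eta\delta}3-\frac{2H}T. \tag{14}$$
Inequalities (11), (13) and (14) prove (9).

*Size of the estimates.* Points of $S_0$ and of unselected layers contribute nothing to $Q$. On the selected layer, $|\Psi(z)|\le3|z|$ gives
$$\hat\ell(y)^2\le\frac{27}{q_j^2}\Big(H^2+(|u(y)|-H)_+^2+v(y)^2\Big).$$
If $w_j\ge\delta$, then $q_j=1/N$, and the term $27H^2/q_j^2$ equals $b$. Using $w_j/q_j=N\theta_j$, we obtain
$$\sum_{y\in S_j}p(y)\,\mathbb E(\hat\ell(y)^2-b)_+\le27NH^2\theta_j\Big(\mathbf 1\{w_j<\delta\}+\frac1{T^2}+\frac{d^2\alpha^2}{\theta_j^2}\Big).$$
Now $\theta_j=\delta$ when $w_j<\delta$, and always $T^{-2}\le\delta\le\theta_j\le1$. So the right side is at most $54NH^2(\delta+d^2\alpha^2/\delta)$. Summing over at most $N$ layers and dividing by $9M^2=324\Lambda^2/\eta^2$ proves (10). ∎

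### The updates

For a set $I$ of consecutive pairs, let $V_I=\sum_{k\in I}\delta_kQ_k$.

**Lemma 4.** *On every sample path, for every nonempty such $I$ and every $y\in\mathcal Y$,*
$$\eta^2\sum_{k\in I}\delta_k^2\le3(\delta_{\min I}+V_I), \tag{15}$$
$$\sum_{k\in I}\tilde r_k(y)\lesssim\Lambda\Big(\frac{d\lambda+V_I}\eta+\sqrt{|I|(d\lambda+V_I)}\Big). \tag{16}$$

*Proof.* Summing $\delta_{k+1}\le\delta_k+\delta_kQ_k-\eta^2\delta_k^2/3$ over $I$ gives (15).

We claim that
$$Q_k\le2\ln(\delta_{k+1}/\delta_k)+\eta^2\delta_k+2\delta_kQ_k.$$
If the cap at 1 is active, then $\delta_{k+1}\ge\delta_k\ge1/2$, and the claim is immediate. Otherwise, with $a=\eta^2\delta_k/3\le1/3$,
$$\ln(\delta_{k+1}/\delta_k)\ge\ln(1+Q_k)+\ln(1-a)\ge\frac{Q_k}2-\frac{3a}2.$$
Summing the claim, and applying Cauchy–Schwarz to (15), gives
$$\sum_{k\in I}Q_k\le2\lambda+2V_I+\eta^2\sum_{k\in I}\delta_k,\qquad\eta\sum_{k\in I}\delta_k\le\sqrt{3|I|(1+V_I)}. \tag{17}$$

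We turn to the weights. Fix $k$, and for each $(y,\kappa)$ write $x=\kappa\hat r_k(y)$ and $z=16\kappa^2b+9\kappa MQ_k$. Then $|x|\le6/64$ and $0\le z\le1/4$, so
$$e^{x-z}\le1+(x-z)+(x-z)^2\le1+x+2x^2-z/2.$$
The definition of $p$ gives $\sum_{y,\kappa}W_kx=0$. By Jensen's inequality,
$$\hat r_k(y)^2\le2\hat\ell(y)^2+2\langle p,\hat\ell^2\rangle\le4b+2(\hat\ell(y)^2-b)_++18M^2Q_k.$$
For the last two terms, bound one factor $\kappa$ by $1/(64M)$ and use the definition of $p$ again. This gives
$$\sum_{y,\kappa}W_k\,2x^2\le\sum_{y,\kappa}W_k\,\kappa\Big(8\kappa b+\frac98MQ_k\Big)\le\sum_{y,\kappa}W_k\frac z2 .$$
Thus the exponential part of the update does not increase the total weight. Every weight consequently stays between $1$ and $T|\mathcal Y||\mathcal R|$.

Since $W_{k+1}\ge W_ke^{x-z}$, telescoping over $I$ shows that, for all $y$ and $\kappa$,
$$\sum_{k\in I}\hat r_k(y)\le\frac{\ln(T|\mathcal Y||\mathcal R|)}\kappa+16\kappa b|I|+9M\sum_{k\in I}Q_k.$$
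The logarithm is $\lesssim d\lambda$. Take the largest $\kappa\in\mathcal R$ not exceeding $\sqrt{d\lambda/(b|I|)}$. It exists because $\min\mathcal R\le1/(MT)$, and it satisfies $1/\kappa\le64M+2\sqrt{b|I|/(d\lambda)}$. We obtain
$$\sum_{k\in I}\tilde r_k(y)\lesssim Md\lambda+\Lambda\sqrt{d\lambda|I|}+M\sum_{k\in I}Q_k+\eta\sum_{k\in I}\delta_k .$$
Substituting (17) and $M=6\Lambda/\eta$ proves (16). ∎

### Completing the proof

Let $I$ be the set of pairs contained in $[s,r]$. If $I$ is empty, the regret is at most 2, so assume it is not.

Choose $y\in\mathcal Y$ within $1/T$ of a minimiser of $\sum_{t=s}^rf_t$. This point is deterministic. The discretisation costs at most 1, and the unpaired rounds cost at most 2. By (9),
$$\mathbb E[R_{[s,r]}]\le2\,\mathbb E\sum_{k\in I}\tilde r_k(y)+5H+3. \tag{18}$$
By (10) and (15),
$$\mathbb EV_I\le\frac{\eta^2}6\,\mathbb E\sum_{k\in I}(\delta_k^2+d^2\alpha_k^2)\le\frac{\mathbb E\,\delta_{\min I}+\mathbb EV_I}2+\frac{\eta^2d^2L_{[s,r]}}6. \tag{19}$$
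Since $V_I\le T$, we may rearrange to get $\mathbb EV_I\le1+\eta^2d^2L_{[s,r]}/3$. Combining this with (16), (18) and Jensen's inequality yields
$$\mathbb E[R_{[s,r]}]\lesssim\Lambda\Big(\frac{d\lambda}\eta+\eta d^2L_{[s,r]}+\sqrt{d\lambda\Delta}+\eta d\sqrt{\Delta L_{[s,r]}}\Big).$$
Finally, $\Lambda\lesssim\lambda^{7/2}$. Undoing the rescaling replaces $L_{[s,r]}$ by $L_{[s,r]}/(GD)^2$ and multiplies the bound by $GD$. ∎

## Appendix B. The proof of Theorem 2

Again let $G=D=1$, and take $I$ and $y$ as in (18). We may assume that $I$ is nonempty and $\Delta\ge d$, since otherwise the trivial bound suffices.

Lemma 3 applies to each pair in an epoch $i<i_{\max}$. In epoch $i_{\max}$, define $\tilde r_k(y)=1$. Then (9) holds for all pairs, and hence so does (18).

Let $i^*$ be the epoch of the last pair of $I$. In an epoch $i<i_{\max}$, the sum of $\delta_kQ_k$ never exceeds $d+1$. Apply the pathwise bound (16) to the intersection of $I$ with each such epoch. Epoch $i_{\max}$, if reached, contributes at most $T\le2^{i_{\max}}$. There are $O(\lambda)$ epochs, so Cauchy–Schwarz gives
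$$\sum_{k\in I}\tilde r_k(y)\lesssim\Lambda\lambda\big(d\,2^{i^*}+\sqrt{d\Delta}\big). \tag{20}$$

It remains to bound $\mathbb E\,2^{i^*}$. Write $L=L_{[1,r]}$. For $i<i_{\max}$, let $I_i$ be the set of pairs of epoch $i$ that are contained in $[1,r]$. The event $\{k\in I_i\}$ is determined before pair $k$, and each epoch starts with $\delta=1/T$. The calculation in (19) therefore gives
$$\mathbb EV_{I_i}\le\frac1T+\frac{4^{-i}d^2L}3.$$
If $i^*>i$, then $V_{I_i}\ge d$. By Markov's inequality,
$$\mathbb P(i^*>i)\le\frac1T+\min\{1,4^{-i}dL\}.$$
Hence
$$\mathbb E\,2^{i^*}=1+\sum_{i<i_{\max}}2^i\,\mathbb P(i^*>i)\le3+\sum_{i\ge0}\min\{2^i,2^{-i}dL\}\le3+4\sqrt{dL}.$$
Substituting into (20) and (18), and using $d\le\sqrt{d\Delta}$, completes the proof. ∎

## Appendix C. The proof of Theorem 3

Choose $a,a'\in\mathcal K$ with $\|a-a'\|=1$, and let
$$z(x)=\Big\langle x-\frac{a+a'}2,\ a'-a\Big\rangle.$$
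Since $\mathcal K$ is convex with diameter 1, the range of $z$ on $\mathcal K$ is $[-1/2,1/2]$.

Let $\nu_1,\dots,\nu_T$ be independent with density $\chi^2$, where
$$\chi(v)=\sqrt{2/\sigma}\,\sin(\pi v/\sigma)\,\mathbf 1\{0\le v\le\sigma\}.$$
Divide the first $B\lfloor T/B\rfloor$ rounds into consecutive blocks of length $B$. We compare the following environments.

- Under $\mathbb P_0$, the losses are $f_t(x)=|z(x)|+\nu_t$ in all rounds.
- Under $\mathbb P_I$, for a block $I$, they are $z(x)+\nu_t$ in $I$ and $|z(x)|+\nu_t$ elsewhere.

Blocks consist of whole pairs, so every realisation belongs to $\mathcal F_\sigma$.

Write $z_t=z(x_t)$ and $A=\min\{\bar\sigma/640,\,B/4\}$. Under $\mathbb P_0$, the total regret is $\sum_t|z_t|$. Suppose, for a contradiction, that its expectation is below $\lfloor T/B\rfloor A/4$. Then some block $I$ has $\mathbb E_0\sum_{t\in I}|z_t|<A/4$. By Markov's inequality, the event
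$$\mathcal E=\Big\{\sum_{t\in I}|z_t|\le A\Big\}$$
has $\mathbb P_0(\mathcal E)\ge3/4$.

*Information from one round.* In a round of $I$, the two conditional laws of the observation are translates of each other by at most $2|z_t|$. The function $\chi$ is absolutely continuous, with $\|\chi'\|_{L^2}=\pi/\sigma$. The Hellinger affinity of the two laws is therefore $1-h_t$, where
$$h_t\le\min\Big\{1,\frac{2\pi^2z_t^2}{\sigma^2}\Big\}\le\frac{20|z_t|}{\bar\sigma}.$$
For the last step, use $\min\{1,x^2\}\le|x|$ when $\sigma\le1$, and $z_t^2\le|z_t|/2$ when $\sigma>1$.

*Information from the block.* Condition on the learner's random seed and on the history before $I$. These have the same law in both environments. Stop the game at the end of $I$, or just before the first observation whose action would take the running sum of $|z_t|$ in $I$ above $A$.

The stopped transcript determines $\mathcal E$. Along each of its paths, $\sum_th_t\le20A/\bar\sigma\le1/32$.

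If such sums are at most $h\le1$ on all paths, then the two transcript laws have affinity at least $1-h$. This follows by induction on the number of rounds: conditioning on the first observation bounds the affinity from below by
$$(1-h_1)\big(1-(h-h_1)\big)\ge1-h.$$
The total variation distance between the transcript laws is thus at most $\sqrt{1-(31/32)^2}\le1/4$. Hence $\mathbb P_I(\mathcal E)\ge1/2$.

*Regret on the block.* Under $\mathbb P_I$, the regret on $I$ is $\sum_{t\in I}(z_t+1/2)$. It is always nonnegative, and on $\mathcal E$ it is at least $B/2-A\ge B/4$. Its expectation is therefore at least $B/8$. Some realisation of $(\nu_t)$ then contradicts $B$-responsiveness.

We conclude that
$$\mathbb E_0[R_{[1,T]}]\ge\frac{\lfloor T/B\rfloor A}4\ge\frac{TA}{8B}\ge\frac1{5120}\min\Big\{T,\frac{\bar\sigma T}B\Big\}.$$
Fixing a realisation of $(\nu_t)$ that attains this average gives the required sequence. ∎
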